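\documentclass[12pt,onecolumn,draftclsnofoot,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\AJ}{\tilde{\mathbf{A}}_{J\rightarrow 1}}
\newcommand{\At}{\tilde{\mathbf{A}}}

\begin{document}
\title{A Short Proof of the Spectral Properties of Trapping Sets in LDPC Row Layered Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Farsiabi and Banihashemi on the dominant eigenvalue and eigenvectors of a trapping set under row layered decoding of low-density parity-check (LDPC) codes. The theorem concerns connected leafless elementary trapping sets that are not simple cycles, and layers in which no two check nodes share a variable node. We observe that, in the linear model of such a decoder, every variable node is a queue, and the number of positive entries in the queues cannot decrease. From this, we deduce that the transition matrix becomes primitive once its zero columns and the corresponding rows are deleted. The theorem then follows from the Perron-Frobenius theorem for primitive matrices, which is the only external result needed. The same argument shows that the dominant eigenvalue strictly exceeds all the others in magnitude, and that there is exactly one zero column per variable node.
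\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} error floor of a low-density parity-check (LDPC) code is largely caused by small substructures of its Tanner graph, called \emph{trapping sets} (TSs). One way to measure the harm done by a TS is to model the messages inside it by a linear system. For the flooding schedule, this approach was introduced by Sun~\cite{Sun}, and developed by Schlegel and Zhang~\cite{SZ} and by Butler and Siegel~\cite{BS}. Farsiabi and Banihashemi~\cite{FB} extended it to row layered decoders. Their main theorem~\cite[Theorem~5]{FB} applies to a connected leafless elementary TS (LETS) that is not a simple cycle. It states that the spectral radius of the layered transition matrix $\AJ$ is a simple eigenvalue larger than one. It also expresses the corresponding eigenvectors through the only irreducible diagonal block of $\AJ$. The left eigenvector is the one used in~\cite{FB} to estimate the failure probability of the LETS.

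The proof in~\cite{FB} starts from two facts about the flooding transition matrix $\mathbf{A}$, both taken from~\cite{BS}: $\mathbf{A}$ is irreducible, and its spectral radius exceeds one. The digraph of $\mathbf{A}$ is then rewired, one layer at a time, to show that $\AJ$ has at most one irreducible block. Finally, a matrix identity and a lower bound on the spectral radius are used to compare $\AJ$ with $\mathbf{A}$. This shows that the block exists and that its spectral radius exceeds one.

A second proof can be assembled from classical results. If $\mathbf{A}_l$ and $\mathbf{A}_u$ are the lower and upper triangular parts of $\mathbf{A}$, with the messages sorted by layer, then $\AJ$ is the Gauss-Seidel matrix $(\mathbf{I}-\mathbf{A}_l)^{-1}\mathbf{A}_u$. The graph structure of such matrices was studied by Rose~\cite{Rose} and Schneider~\cite{Schneider}, and the latter also determined their period from the circuits of the underlying digraph. The Stein-Rosenberg theorem~\cite{SR} compares the two spectral radii. These results hold far beyond TSs, but to apply them here, one again needs the two facts about $\mathbf{A}$. The matrix $\mathbf{A}$ is the non-backtracking matrix of a graph, and its irreducibility takes a separate argument; see, e.g.,~\cite[Proposition~2.3]{GK} and~\cite[Theorem~3.3]{JMT}.

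Both proofs thus analyze the flooding decoder first, and then transfer the results to the layered decoder. In this paper, we replace both stages by a single counting argument. Under a row layered schedule, a variable node communicates with its check nodes in a fixed cyclic order, and so it acts as a first-in first-out queue. The queues display the required block of $\AJ$ explicitly, and counting their positive entries shows that a power of this block is positive. The whole theorem follows from this one fact. We use neither the irreducibility nor the spectral radius of $\mathbf{A}$, and none of the lemmas of~\cite{FB}. We also obtain two properties that are not stated in~\cite{FB}: the dominant eigenvalue is the only eigenvalue of its magnitude, and the number of zero columns of $\AJ$ equals the size of the LETS.

Some ingredients of the argument are familiar. A degree-two check node is viewed as exchanging two messages in~\cite{Sun,SZ}. Counting the positive entries of an iterated vector is a standard device in Perron-Frobenius theory~\cite{Varga}. The monotonicity of our count is a relative of the fact that the non-backtracking random walk preserves the uniform distribution on directed edges~\cite{AHL}.

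Section~\ref{sec:pre} contains the definitions. In Section~\ref{sec:queue}, we describe the decoder in terms of queues, and in Section~\ref{sec:spec}, we prove the theorem. Section~\ref{sec:con} concludes the paper.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations and Non-Negative Matrices}
We write matrices in bold capitals and column vectors in bold small letters. Inequalities between them are entrywise, and $\rho(\mathbf{M})$ is the spectral radius of $\mathbf{M}$. A square matrix $\mathbf{M}$ is \emph{reducible} if, for some permutation matrix $\mathbf{P}$, the matrix $\mathbf{PMP}^T$ is block upper triangular with at least two square diagonal blocks. Otherwise, it is \emph{irreducible}. A \emph{Frobenius normal form} (FNF) of $\mathbf{M}$ is a block upper triangular matrix $\mathbf{PMP}^T$ in which every diagonal block is either a $1\times1$ zero or a nonzero irreducible matrix. Blocks of the second kind are called the irreducible blocks.

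A matrix $\mathbf{M}\geq\mathbf{0}$ is \emph{primitive} if $\mathbf{M}^k>\mathbf{0}$ for some $k\geq1$. Such a matrix is irreducible, since the powers of a block triangular matrix are block triangular.

\begin{theo}[Perron-Frobenius {\cite[Theorem~1.1]{Seneta}}]\label{th:PF}
If $\mathbf{M}$ is primitive, then $\rho(\mathbf{M})$ is a positive and algebraically simple eigenvalue of $\mathbf{M}$, with positive left and right eigenvectors. Every other eigenvalue has a smaller magnitude.
\end{theo}

\subsection{Trapping Sets and Row Layers}
Let $\mathcal{S}$ be a set of $a$ variable nodes (VNs) of a Tanner graph, and let $G(\mathcal{S})$ be the subgraph induced by $\mathcal{S}$ and its neighboring check nodes (CNs). The set $\mathcal{S}$ is \emph{elementary} if every CN has degree one or two in $G(\mathcal{S})$. The CNs of degree two are called \emph{missatisfied}. For $v\in\mathcal{S}$, let $M(v)$ be the set of missatisfied CNs adjacent to $v$, and let $d(v)=|M(v)|$. An elementary set is a LETS if $d(v)\geq2$ for all $v\in\mathcal{S}$. The CNs of degree one do not enter the transition matrix, so from here on, ``CN'' means ``missatisfied CN.''

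A LETS is \emph{connected} if $G(\mathcal{S})$ is connected. A connected LETS is a \emph{simple cycle} if $d(v)=2$ for all $v$. Any other connected LETS thus has a VN with $d(v)\geq3$.

A \emph{row layered decoder} partitions the CNs into layers $L_1,\ldots,L_J$, and updates them in this order in every iteration. As in~\cite{FB}, two CNs of the same layer have no common VN. This holds because the layers come from the row blocks of a parity-check matrix whose blocks are circulant permutation matrices or zero matrices. We use no other property of the code.

\subsection{The Transition Matrix}
We recall the model of~\cite{FB}, indexing each message by the VN that receives it. For a CN $c$ with neighbors $u$ and $v$, the \emph{state variable} $x_{v,c}$ is the message that $u$ sends to $v$ through $c$. There are $m_s=\sum_{v}d(v)$ state variables. Updating $c$ means making the two assignments
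\begin{equation}\label{eq:update}
x_{v,c}\leftarrow\sum_{c'\in M(u)\setminus\{c\}}x_{u,c'}\,,\qquad
x_{u,c}\leftarrow\sum_{c'\in M(v)\setminus\{c\}}x_{v,c'}\,.
\end{equation}
The flooding matrix $\mathbf{A}$ updates all the CNs simultaneously. The matrix $\mathcal{A}_j$ updates the CNs of $L_j$ and leaves the other state variables unchanged. The \emph{transition matrix of the layered decoder} is the non-negative integer matrix
\begin{equation}
\AJ=\mathcal{A}_J\mathcal{A}_{J-1}\cdots\mathcal{A}_1 .
\end{equation}
Below, an \emph{iteration} is one multiplication of the state vector by $\AJ$. Since~\eqref{eq:update} involves only variables received by $u$ or $v$, the updates within a layer do not interact. We may therefore update the CNs one at a time, in a fixed order that respects the layers.

\section{Queue Model of LETSs for Row Layered Schedule}\label{sec:queue}
Consider a VN $v$ at any time between two updates. Let $c_1,\ldots,c_{d(v)}$ be its CNs, listed in the order in which they will next be updated. The \emph{queue} of $v$ is
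\[
Q_v=(x_{v,c_2},\ldots,x_{v,c_{d(v)}}).
\]
When $c_1$ is updated, $v$ sends the sum of $Q_v$, by~\eqref{eq:update}. The list of CNs then becomes $c_2,\ldots,c_{d(v)},c_1$. So $Q_v$ loses its first entry, and the message just received joins it at the end. Hence, updating a CN with neighbors $u$ and $v$ has the effect
\begin{equation}\label{eq:queue}
\begin{aligned}
Q_u=(y_1,\ldots,y_p)\ &\longmapsto\ (y_2,\ldots,y_p,\ z_1+\cdots+z_q),\\
Q_v=(z_1,\ldots,z_q)\ &\longmapsto\ (z_2,\ldots,z_q,\ y_1+\cdots+y_p),
\end{aligned}
\end{equation}
and it changes no other queue.

At the start of every iteration, the same $m_s-a$ variables occupy the same positions in the queues. Let $\mathbf{P}$ be a permutation matrix that places the other $a$ variables, one for each VN, first.

\begin{lem}\label{lem:block}
For a LETS in a row layered decoder, we have
\begin{equation}\label{eq:block}
\mathbf{P}\AJ\mathbf{P}^T=
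\left[\begin{array}{c|c}
\mathbf{0}_{a\times a}&\At'\\ \hline
\mathbf{0}&\At
\end{array}\right],
\end{equation}
where $\At$ maps the contents of the queues at the start of an iteration to their contents at its end.
\end{lem}
\begin{proof}
During an iteration, every state variable is overwritten by the sum of a queue. By~\eqref{eq:queue}, these sums depend only on the initial contents of the queues. The columns of the other $a$ variables are therefore zero.
\end{proof}

\begin{ex}\label{ex:53}
Consider the $(5,3)$ LETS of the Tanner $(155,64)$ code, labeled as in~\cite[Example~2]{FB}. Its CNs join $v_1$ to $v_4$ and $v_2$ to $v_5$ in $L_1$, $v_1$ to $v_5$ and $v_2$ to $v_3$ in $L_2$, and $v_1$ to $v_3$ and $v_2$ to $v_4$ in $L_3$. The queues at the start of an iteration and after each layer are as follows:
{\small
\[
\begin{array}{c|c|c|c|c|c}
 &Q_{v_1}&Q_{v_2}&Q_{v_3}&Q_{v_4}&Q_{v_5}\\ \hline
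\text{start}&(x_8,\,x_{10})&(x_5,\,x_{11})&x_9&x_{12}&x_7\\
L_1&(x_{10},\,x_{12})&(x_{11},\,x_7)&x_9&x_8+x_{10}&x_5+x_{11}\\
L_2&(x_{12},\,x_5+x_{11})&(x_7,\,x_9)&x_7+x_{11}&x_8+x_{10}&x_{10}+x_{12}\\
L_3&(x_5+x_{11},\,x_7+x_{11})&(x_9,\,x_8+x_{10})&x_5+x_{11}+x_{12}&x_7+x_9&x_{10}+x_{12}
\end{array}
\]}%
The map from the first row to the last is the $7\times7$ matrix $\At$ computed in~\cite{FB}.
\end{ex}

\section{Spectral Properties of the Layered Transition Matrix}\label{sec:spec}
\subsection{Counting the Positive Entries}
\begin{lem}\label{lem:prim}
If the LETS is connected and is not a simple cycle, then the matrix $\At$ in~\eqref{eq:block} is primitive.
\end{lem}
\begin{proof}
Fill the queues with non-negative numbers, not all zero, and iterate. We show that all the messages are positive from some time on. Applying this to each unit vector gives $\At^k>\mathbf{0}$ for large $k$.

Let $N\geq1$ be the total number of positive entries in the queues. Update~\eqref{eq:queue} removes the first entry of each of two queues, and inserts the sum of each. If a first entry is positive, so is the sum. Thus $N$ never decreases, and it increases whenever a VN sends a positive sum while its first entry is zero. Since $N$ is bounded, there is a time after which this no longer happens.

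Let $d(v)\geq3$, so that $Q_v$ has at least two entries. If $v$ receives a zero after that time, then the next message it receives is also zero, because $v$ will later send a sum with these two messages in the first two positions of $Q_v$. Hence, the messages received by $v$ are either eventually all zero or eventually all positive. The messages sent by $v$ have the same eventual sign, as each is the sum of the last $d(v)-1$ messages received.

Say that a CN has \emph{sign} $0$ (\emph{sign} $+$) if its messages in both directions are eventually all zero (all positive). We have shown that the CNs of a VN with $d(v)\geq3$ have a common sign. A VN with $d(v)=2$ just passes each message from one of its CNs to the other. So if one of these two CNs has a sign, the other has the same sign. The LETS is connected and has a VN with $d(v)\geq3$, and therefore all its CNs have a common sign. This sign is not $0$, since $N\geq1$ at all times.
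\end{proof}

\subsection{The Dominant Eigenvalue and Its Eigenvectors}
The following result contains~\cite[Theorem~5]{FB}, including the block structure that is presupposed in its statement. As in~\cite{FB}, $n_z$ is the number of zero columns of $\AJ$, and the eigenvectors are written in the coordinates of the FNF.

\begin{theo}\label{th:main}
Let $\AJ$ be the transition matrix, in a row layered decoder, of a connected LETS that has $a$ VNs and is not a simple cycle. Then $n_z=a$, and~\eqref{eq:block} is an FNF of $\AJ$ whose only irreducible block is $\At$. Moreover:
\begin{itemize}
\item[(a)] $\tilde r=\rho(\AJ)$ is a simple eigenvalue of $\AJ$, and $\tilde r>1$. Every other eigenvalue has magnitude less than $\tilde r$.
\item[(b)] $\At$ has a positive left eigenvector $\tilde{\boldsymbol{\omega}}_1^T$ for $\tilde r$, and
$\tilde{\mathbf{w}}_1^T=[\,\mathbf{0}_{1\times n_z}\mid\tilde{\boldsymbol{\omega}}_1^T\,]$
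is a non-negative left eigenvector of $\AJ$ for $\tilde r$.
\item[(c)] $\At$ has a positive right eigenvector $\tilde{\boldsymbol{\nu}}_1$ for $\tilde r$, and
\[
\tilde{\mathbf{u}}_1=\left[\begin{array}{c}\tilde r^{-1}\At'\tilde{\boldsymbol{\nu}}_1\\ \hline \tilde{\boldsymbol{\nu}}_1\end{array}\right]
\]
is a non-negative right eigenvector of $\AJ$ for $\tilde r$.
\end{itemize}
\end{theo}
\begin{proof}
By Lemma~\ref{lem:prim}, $\At$ is irreducible and has no zero column. So $n_z=a$, and~\eqref{eq:block} is an FNF whose diagonal blocks are $\At$ and $a$ zeros.

(a) By~\eqref{eq:block}, $\det(\mu\mathbf{I}-\AJ)=\mu^a\det(\mu\mathbf{I}-\At)$. Theorem~\ref{th:PF}, applied to $\At$, thus gives the positive vectors $\tilde{\boldsymbol{\omega}}_1$ and $\tilde{\boldsymbol{\nu}}_1$, and all of (a) except $\tilde r>1$. Choose $k$ with $\At^k>\mathbf{0}$. The entries of $\At^k$ are integers, so each is at least one. The vector $\tilde{\boldsymbol{\nu}}_1$ has $\sum_v(d(v)-1)\geq2$ entries, and hence
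\[
\tilde r^{\,k}(\tilde{\boldsymbol{\nu}}_1)_1=(\At^k\tilde{\boldsymbol{\nu}}_1)_1\geq\sum_i(\tilde{\boldsymbol{\nu}}_1)_i>(\tilde{\boldsymbol{\nu}}_1)_1 ,
\]
where $(\cdot)_i$ denotes the $i$th entry. Therefore $\tilde r>1$.

(b) Multiplying~\eqref{eq:block} on the left by $\tilde{\mathbf{w}}_1^T$ gives $[\,\mathbf{0}\mid\tilde{\boldsymbol{\omega}}_1^T\At\,]=\tilde r\tilde{\mathbf{w}}_1^T$.

(c) Multiplying~\eqref{eq:block} on the right by $\tilde{\mathbf{u}}_1$ gives the vector with parts $\At'\tilde{\boldsymbol{\nu}}_1$ and $\At\tilde{\boldsymbol{\nu}}_1$, which is $\tilde r\tilde{\mathbf{u}}_1$. Finally, $\tilde{\mathbf{u}}_1\geq\mathbf{0}$ because $\At'\geq\mathbf{0}$.
\end{proof}

\begin{rem}
Neither hypothesis on the LETS can be dropped. For a simple cycle, every queue has length one and~\eqref{eq:queue} swaps two entries, so $\At$ is a permutation matrix and $\tilde r=1$. For two disjoint copies of a LETS with the same layering, $\tilde r$ is a multiple eigenvalue. Connectedness is implicit in~\cite{FB}, where $\mathbf{A}$ is taken to be irreducible.
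\end{rem}

\begin{rem}
The strict dominance in (a) can fail for the flooding schedule. In Example~\ref{ex:53}, assign the values $\alpha,\beta,\gamma,\delta$ to the messages sent by $v_1$, received by $v_2$, sent by $v_2$ and received by $v_1$, respectively. Then $\mathbf{A}$ maps $(\alpha,\beta,\gamma,\delta)$ to $(2\delta,\alpha,2\beta,\gamma)$. So all four roots of $\mu^4=4$ are eigenvalues of $\mathbf{A}$. All the row sums of $\mathbf{A}^4$ equal $4$, and hence these four eigenvalues have magnitude $\rho(\mathbf{A})$.
\end{rem}

\section{Conclusion}\label{sec:con}
In this paper, we proved the spectral theorem of~\cite{FB} for connected LETSs that are not simple cycles directly from the row layered update rule. The VNs act as queues, and a count of their positive entries shows that the transition matrix of the queues is primitive. The dominant eigenvalue is then strictly dominant, so $\tilde r^{-\ell}(\AJ)^{\ell}$ converges, in the coordinates of~\eqref{eq:block}, to $\tilde{\mathbf{u}}_1\tilde{\mathbf{w}}_1^T/(\tilde{\mathbf{w}}_1^T\tilde{\mathbf{u}}_1)$. This holds for every order of the layers, and it supports the choice, made in~\cite{FB}, of the projection onto $\tilde{\mathbf{w}}_1$ as the error indicator.

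\end{document}
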